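\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ \ }
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Apply Bayes Twice: A Short Convergence Proof for\\ Personalized Federated Learning with FedeRiCo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated learning, each client must decide how much to rely on the models of the others.
The FedeRiCo algorithm of Sui et al.\ makes this decision with Bayes' rule while the models are trained by stochastic gradient descent.
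After $T$ rounds, the average squared gradient is known to be $\Ocal(T^{-1/2})$ and the average gain from updating the weights $\Ocal(T^{-3/4})$.
However, the existing proof needs a Hessian computation and a long general theorem on federated surrogate optimization.
We give a self-contained proof that telescopes a single inequality, obtained from Cauchy--Schwarz and Jensen.
The same proof improves the second rate to $\Ocal(1/T)$ in expectation and $\Ocal(\log T/T)$ almost surely.
\end{abstract}

\section{Introduction}

Clients in federated learning (FL) train models together without pooling their data \citep{mcmahan2017}.
When their distributions differ, one shared model may suit few of them.
FedeRiCo \citep{sui2022} therefore keeps one model per client and lets every client hold its own weights over all the models.
Following expectation-maximization (EM), each round replaces the weights by their posterior and moves the models by a step of stochastic gradient descent (SGD).

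The main theorem of \citet{sui2022} states that two quantities become small: the gradient with respect to the models, and the \emph{gain} in log-likelihood from updating the weights.
The proof constructs surrogate functions and checks three conditions on them, one of which needs a block Hessian and a separate matrix lemma.
The rates themselves are then imported from a general theorem of \citet{marfoq2021}.

To see why the textbook analysis of SGD does not immediately bound the gain, consider one client with weights $p$.
Bayes' rule turns $p$ into a posterior $q$, and a second application to the same data turns $q$ into $r$.
The SGD step weights the gradients of the models by $q$.
Once $p$ has been replaced by $q$, however, the gradient of the objective weights them by $r$.
The step thus points in a slightly wrong direction, which might undo the gain.

We resolve this with the observation that the client's gain is exactly $\log\sum_j q_j^2/r_j$, a divergence between $q$ and $r$.
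The direction can therefore be far off only when the gain is large, and half of the gain pays for the error up to a term quadratic in the step.

\para{Our contributions}
We prove the convergence theorem of \citet{sui2022} from one descent inequality, with no surrogate framework, no second derivatives and no smallness condition on the step size.
Both rates come out of the same telescoping sum, with explicit constants, and the second is faster than the original.

\para{Paper outline}
Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:method} states the algorithm and the theorem.
Section~\ref{sec:example} shows why the bound on the gain has to be probabilistic, and Section~\ref{sec:conclusion} concludes.
The whole proof is in Appendix~\ref{app:proof}.
Appendix~\ref{app:local} extends it to several local steps per round.

\section{Related work for federated EM}
\label{sec:related}

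\para{Surrogate optimization}
The closest work is the proof of \citet{sui2022} together with the result it invokes, Theorem~3.2$'$ of \citet{marfoq2021}.
The latter adapts the first-order surrogates of \citet{mairal2013} to FL, and belongs to a client--server analysis of about thirteen pages (their Appendix~G.1).
It applies to objectives other than mixture likelihoods.
We use the form of the likelihood directly and need no result from these papers.

\para{Later mixture methods}
FedGMM \citep{wu2023} refers to \citet{marfoq2021} for its gradient-trained parameters, and FedSPM \citep{wang2026} does so for its mixing weights and supervised parameters.
\citet{guo2024} bound the gradient norm for an EM-like method with a different clustering objective.
We know of no earlier proof of both FedeRiCo bounds that avoids the surrogate framework.

\para{Classical tools}
Bounding a change in log-likelihood by Jensen's inequality under the posterior goes back to \citet{dempster1977}.
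\citet{kunstner2021} measure the progress of EM in Kullback--Leibler divergence and obtain an $\Ocal(1/T)$ rate for exponential families.
The divergence that arises here is the R\'enyi divergence of order two \citep{vanerven2014}, and our bound on it is the usual comparison of $\chi^2$ with total variation \citep{gibbs2002}.
The telescoping argument is the standard one for nonconvex SGD \citep{ghadimi2013}.
What we add is the use of the gain to absorb the error in the direction of the step.

\section{Convergence of FedeRiCo}
\label{sec:method}

\subsection{Problem Formulation}

There are $K$ clients.
Client $i$ holds data $D_i=\{(x_s^{(i)},y_s^{(i)})\}_{s=1}^{n_i}$, and $n:=\sum_i n_i$.
For a model $h_\phi$ with $\phi\in\RR^d$ and a loss $\ell\ge0$, the total loss of client $i$ is
\[
\Lcal_i(\phi):=\sum_{s=1}^{n_i}\ell\big(h_\phi(x_s^{(i)}),y_s^{(i)}\big).
\]
The unknowns are the models $\Phi=[\phi_1,\dots,\phi_K]\in\RR^{d\times K}$ and a $K\times K$ matrix $\Pi$ whose rows $\pi_i$ are probability vectors.
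The dataset $D_i$ is modeled as coming from model $j$ with probability $\pi_{ij}$.
Up to an additive constant, the normalized negative log-likelihood is
\begin{equation}
f(\Phi,\Pi):=\frac1n\sum_{i=1}^K F_i(\Phi,\pi_i),
\qquad
F_i(\Phi,p):=-\log\sum_{j=1}^K p_j\,e^{-\Lcal_i(\phi_j)}.
\label{eq:f}
\end{equation}
The posterior matrix $W(\Phi,\Pi)=(w_{ij})$ and the gain are
\[
w_{ij}:=\frac{\pi_{ij}e^{-\Lcal_i(\phi_j)}}{\sum_{k}\pi_{ik}e^{-\Lcal_i(\phi_k)}},
\qquad
\Delta_\Pi f(\Phi,\Pi):=f(\Phi,\Pi)-f\big(\Phi,W(\Phi,\Pi)\big).
\]
Differentiating \eqref{eq:f} gives
\begin{equation}
\nabla_{\phi_j}f(\Phi,\Pi)=\frac1n\sum_{i=1}^K w_{ij}\nabla\Lcal_i(\phi_j).
\label{eq:grad}
\end{equation}
Matrices carry the Frobenius inner product and norm.

\subsection{The all-to-all algorithm}

Client $i$ estimates $\nabla\Lcal_i(\phi)/n_i$ by a stochastic gradient $g_i(\phi,\xi)$.
The batch $\xi$ is a random subset of $D_i$, or a random tuple of fixed length, drawn from a fixed distribution independently of the past.
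From a fixed starting point $(\Phi^0,\Pi^0)$, round $t=0,1,\dots$ has two steps.
\begin{itemize}
\item \textbf{E-step:} The clients compute $(w^t_{ij})=W(\Phi^t,\Pi^t)$.
\item \textbf{M-step:} They set $\Pi^{t+1}=(w_{ij}^t)$ and $\Phi^{t+1}=\Phi^t-\eta G^t$, where column $j$ of $G^t$ is
\begin{equation}
G^t_j:=\sum_{i=1}^K\frac{n_i}{n}\,w^t_{ij}\;g_i(\phi_j^t,\xi_{ij}^t).
\label{eq:G}
\end{equation}
\end{itemize}
The batches within a round may be dependent, so a client can use one batch for all models.

\para{Remark 1}
\citet{sui2022} introduce $f$ as the log-likelihood, but their proof and their claim $\Delta_\Pi f\ge0$ use the sign in \eqref{eq:f}.
Their model update omits the factor $1/n$, which only rescales the constant $a_0$ below.

\para{Remark 2}
Like the original theorem, ours concerns all-to-all communication with exact posteriors.
Neither covers the practical variant that samples neighbors and keeps moving averages of the losses.

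\para{Theoretical Convergence}
Our assumptions are those of \citet{sui2022}, listed in Appendix~\ref{app:proof}.
They provide a lower bound $f^*$, a smoothness constant $L$, a gradient bound $B$ and a variance bound $\sigma^2$.
For $a_0>0$, put
\[
C:=\frac L2+2B^2\max_i n_i,
\qquad
R:=f(\Phi^0,\Pi^0)-f^*+2a_0^2\,C\,(B^2+\sigma^2).
\]

\begin{restatable}[Convergence]{theorem}{convergence}
\label{thm:main}
Let Assumptions~\ref{asm:marginal}--\ref{asm:sgd} hold and let $\eta=a_0/\sqrt T$.
Then $\Delta_\Pi f(\Phi^t,\Pi^t)=f(\Phi^t,\Pi^t)-f(\Phi^t,\Pi^{t+1})\ge0$, and for every $T\ge1$,
\begin{equation}
\frac1T\sum_{t=1}^T\EE\|\nabla_\Phi f(\Phi^t,\Pi^t)\|_F^2\le\frac{R}{a_0\sqrt T},
\qquad
\frac1T\sum_{t=1}^T\EE\,\Delta_\Pi f(\Phi^t,\Pi^t)\le\frac{2R}{T}.
\label{eq:mean}
\end{equation}
Moreover, with probability one, all sufficiently large $T$ satisfy
\begin{equation}
\frac1T\sum_{t=1}^T\Delta_\Pi f(\Phi^t,\Pi^t)\le\frac{3\log T}{T}.
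\label{eq:as}
\end{equation}
\end{restatable}

The original bound $\Ocal(T^{-3/4})$ on the average gain is printed without an expectation, although the gain is random.
Theorem~\ref{thm:main} implies that bound both in expectation and almost surely.
Since $\eta$ depends on $T$, each $T$ has its own run, and \eqref{eq:as} holds however these runs are coupled.

\section{A worst-case batch sequence}
\label{sec:example}

The following example, which the proof does not use, shows that the rate $\Ocal(T^{-3/4})$ cannot hold for \emph{every} sequence of batches.

\para{Setting}
Take $K=2$, $d=1$, $x\in\{\pm1\}$ and $y\in\{0,1\}$.
Let $\psi:\RR\to[-1,1]$ be smooth, equal to the identity on $[-\frac12,\frac12]$ and zero outside $[-1,1]$.
The model assigns probability $e^{-2-x\psi(\phi)}$ to $y=1$, and $\ell$ is the cross-entropy.
The two clients hold inputs $(1,1,-1)$ and $(1,-1,-1)$, all with label $1$, so $\Lcal_1=6+\psi$ and $\Lcal_2=6-\psi$.
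A batch is one uniformly chosen example.
All the assumptions hold.
Start from $\phi_1^0=0$, $\phi_2^0=2$ and uniform weights.

\para{Trajectory}
The second model never moves.
The log-odds $\log(\pi^t_{i1}/\pi^t_{i2})$ of the two clients are $-S_t$ and $S_t$, where $S_t:=\sum_{\tau<t}\psi(\phi_1^\tau)$, so $\pi_{11}^t+\pi_{21}^t=1$ for all $t$.
If $|\phi_1^t|\le\frac12$ and both clients draw the input $x_t$, then $\phi_1^{t+1}=\phi_1^t-\eta x_t/2$.
For $\eta\le1$ and $m:=\lfloor\eta^{-1/2}\rfloor$, choose the $x_t$ so that $2\phi_1^t/\eta$ climbs in unit steps from $0$ to $m$, falls to $-m$, returns to $0$ and repeats.
Then $0\le S_t\le m^2\eta/2\le\frac12$, so all weights stay above $\frac13$.

\para{Gain}
With $p=\pi_1^t$ and $\phi=\phi_1^t$, the contribution of the first client to $n\,\Delta_\Pi f$ is
\[
\log\frac{p_1e^{-2\phi}+p_2}{(p_1e^{-\phi}+p_2)^2}
=\log\left(1+\frac{p_1p_2(1-e^{-\phi})^2}{(p_1e^{-\phi}+p_2)^2}\right)=\Omega(\phi^2),
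\]
and that of the second client is likewise nonnegative.
Over each period, of length $4m=\Ocal(T^{1/4})$, the mean of $\phi^2$ is $\Omega(m^2\eta^2)=\Omega(\eta)$.
The average gain along this sequence is therefore $\Omega(T^{-1/2})$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The gain from a Bayes update of the weights controls how much that update changes the gradient.
This reduces the convergence of FedeRiCo to the usual argument for SGD and shows that the expected total gain is bounded independently of $T$.
A natural next question is whether a similar inequality holds when clients sample their neighbors and work with outdated losses.

\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Dempster et~al.(1977)]{dempster1977}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B}, 39(1):1--38, 1977.

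\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Gibbs and Su(2002)]{gibbs2002}
A.~L. Gibbs and F.~E. Su. On choosing and bounding probability metrics. \emph{International Statistical Review}, 70(3):419--435, 2002.

\bibitem[Guo et~al.(2024)]{guo2024}
Y.~Guo, X.~Tang, and T.~Lin. FedRC: Tackling diverse distribution shifts challenge in federated learning by robust clustering. In \emph{ICML}, 2024. arXiv:2301.12379.

\bibitem[Kunstner et~al.(2021)]{kunstner2021}
F.~Kunstner, R.~Kumar, and M.~Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In \emph{AISTATS}, 2021. arXiv:2011.01170.

\bibitem[Mairal(2013)]{mairal2013}
J.~Mairal. Optimization with first-order surrogate functions. In \emph{ICML}, 2013.

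\bibitem[Marfoq et~al.(2021)]{marfoq2021}
O.~Marfoq, G.~Neglia, A.~Bellet, L.~Kameni, and R.~Vidal. Federated multi-task learning under a mixture of distributions. In \emph{NeurIPS}, 2021. arXiv:2108.10252.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Stich(2019)]{stich2019}
S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.

\bibitem[Sui et~al.(2022)]{sui2022}
A.~Sui, J.~Wen, Y.~Lau, B.~L. Ross, and J.~C. Cresswell. Find your friends: Personalized federated learning with the right collaborators. arXiv:2210.06597, 2022.

\bibitem[van Erven and Harremo\"es(2014)]{vanerven2014}
T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

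\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, P.~Li, G.~Yang, and Q.~Zhang. FedSPM: Routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085, 2026.

\bibitem[Wu et~al.(2023)]{wu2023}
Y.~Wu, S.~Zhang, W.~Yu, Y.~Liu, Q.~Gu, D.~Zhou, H.~Chen, and W.~Cheng. Personalized federated learning under mixture of distributions. In \emph{ICML}, 2023. arXiv:2305.01068.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Convergence Proof}
\label{app:proof}

We use the first five assumptions of \citet{sui2022}.

\begin{assumption}
\label{asm:marginal}
All clients have the same input distribution.
\end{assumption}

\begin{assumption}
\label{asm:loss}
There are parameters $\phi_i^*$ and a constant $c$ such that the negative log-probability of $y$ given $x$ at client $i$ is $\ell(h_{\phi_i^*}(x),y)+c$.
\end{assumption}

\begin{assumption}
\label{asm:lower}
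$f\ge f^*$ for some $f^*\in\RR$.
\end{assumption}

\begin{assumption}[Smoothness and bounded gradient]
\label{asm:smooth}
For all $x,y$, the gradient of $\phi\mapsto\ell(h_\phi(x),y)$ is $L$-Lipschitz and has norm at most $B$.
\end{assumption}

\begin{assumption}[Unbiased gradients and bounded variance]
\label{asm:sgd}
For all $i$ and $\phi$, we have $\EE_\xi\, g_i(\phi,\xi)=\nabla\Lcal_i(\phi)/n_i$ and $\EE_\xi\|g_i(\phi,\xi)-\nabla\Lcal_i(\phi)/n_i\|^2\le\sigma^2$.\footnote{The square on the norm is missing from the variance bound as printed in \citet{sui2022}. It is present in the assumption of \citet{marfoq2021} that they adapt.}
\end{assumption}

Assumptions~\ref{asm:marginal} and~\ref{asm:loss} serve only to identify \eqref{eq:f} with the negative log-likelihood.
The original theorem also assumes continuous second derivatives, which we do not need, and bounded dissimilarity, which already follows from Assumption~\ref{asm:smooth}.

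\convergence*

\begin{proof}
Write $f_t$, $\nabla_t$ and $\Delta_t$ for the values of $f$, $\nabla_\Phi f$ and $\Delta_\Pi f$ at $(\Phi^t,\Pi^t)$.
Let $\EE_t$ denote expectation given the batches before round $t$.

\para{(1)}
Lemma~\ref{lem:descent} below, with $U=-\eta G^t$, gives $\Delta_t\ge0$ and
\[
f_{t+1}\le f_t-\tfrac12\Delta_t-\eta\ip{\nabla_t}{G^t}+C\eta^2\|G^t\|_F^2 .
\]
Summing over $t=0,\dots,T$ and using $f_{T+1}\ge f^*$, we obtain
\begin{equation}
\sum_{t=0}^T\Big(\eta\|\nabla_t\|_F^2+\tfrac12\Delta_t\Big)
\le f_0-f^*+C\eta^2\sum_{t=0}^T\|G^t\|_F^2+M,
\qquad
M:=\eta\sum_{t=0}^T\ip{\nabla_t}{\nabla_t-G^t}.
\label{eq:sum}
\end{equation}

\para{(2)}
By \eqref{eq:grad} and \eqref{eq:G}, $\EE_tG^t=\nabla_t$, so $M$ is a sum of martingale differences and $\EE M=0$.
The coefficients $n_iw^t_{ij}/n$ sum to one over $(i,j)$.
Thus $G^t$ is a convex combination of matrices whose only nonzero column is a stochastic gradient, and $\EE_t\|G^t\|_F^2\le B^2+\sigma^2$ by convexity.
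Since $(T+1)\eta^2\le2a_0^2$, the right side of \eqref{eq:sum} has expectation at most $R$.
Every term on the left is nonnegative, so both bounds in \eqref{eq:mean} follow.

\para{(3)}
It remains to prove \eqref{eq:as}.
A batch takes finitely many values, so Assumptions~\ref{asm:smooth} and~\ref{asm:sgd} give $\|g_i\|\le\bar B:=B+\sigma/\sqrt\rho$, where $\rho$ is the least positive probability of any batch.
Hence $\|G^t\|_F$ and $\|\nabla_t\|_F$ are at most $\bar B$, and each term of $M$ is at most $2\eta\bar B^2$ in absolute value.
The inequality of \citet{azuma1967} says that a sum of martingale differences bounded in absolute value by constants $c_t$ exceeds $\lambda\ge0$ with probability at most $\exp(-\lambda^2/(2\sum_tc_t^2))$.
Therefore
\[
\Pr(M>\log T)\le\exp\big(-(\log T)^2/(16a_0^2\bar B^4)\big),
\]
which is summable in $T$.
By the Borel--Cantelli lemma, almost surely the right side of \eqref{eq:sum} is at most $f_0-f^*+2a_0^2C\bar B^2+\log T\le\frac32\log T$ for all large $T$.
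\end{proof}

\begin{lemma}
\label{lem:descent}
Let Assumption~\ref{asm:smooth} hold, take any $(\Phi,\Pi)$ and put $W=W(\Phi,\Pi)$.
Then $\Delta_\Pi f(\Phi,\Pi)\ge0$, and every $U=[u_1,\dots,u_K]\in\RR^{d\times K}$ satisfies
\[
f(\Phi+U,W)\le f(\Phi,\Pi)-\tfrac12\Delta_\Pi f(\Phi,\Pi)+\ip{\nabla_\Phi f(\Phi,\Pi)}{U}+C\|U\|_F^2 .
\]
\end{lemma}

\begin{proof}
Fix a client $i$, put $p:=\pi_i$ and discard the indices $j$ with $p_j=0$.
With $b_j:=e^{-\Lcal_i(\phi_j)}$, apply Bayes' rule twice:
\[
q_j:=\frac{p_jb_j}{\ip pb}=w_{ij},
\qquad
r_j:=\frac{q_jb_j}{\ip qb}.
\]
The gain of this client is $\delta_i:=F_i(\Phi,p)-F_i(\Phi,q)=\log\big(\ip qb/\ip pb\big)$, so $q_j^2/r_j=e^{\delta_i}p_j$.
Sum over $j$, then use Cauchy--Schwarz and the bound $1+z\ge e^{z/4}$ for $0\le z\le4$:
\[
e^{\delta_i}=\sum_j\frac{q_j^2}{r_j}=1+\sum_j\frac{(q_j-r_j)^2}{r_j}\ge1+\|q-r\|_1^2\ge e^{\|q-r\|_1^2/4}.
\]
Thus $\delta_i\ge0$ and $\|q-r\|_1\le2\sqrt{\delta_i}$.

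Now let $v_j:=\Lcal_i(\phi_j+u_j)-\Lcal_i(\phi_j)$.
Jensen's inequality, the bound just proved and the AM--GM inequality give
\begin{align*}
F_i(\Phi+U,q)-F_i(\Phi,q)=-\log\sum_jr_je^{-v_j}
&\le\ip rv\\
&\le\ip qv+2\sqrt{\delta_i}\,\|v\|_\infty
\le\ip qv+\tfrac12\delta_i+2\|v\|_\infty^2 .
\end{align*}
By Assumption~\ref{asm:smooth}, $v_j\le\ip{\nabla\Lcal_i(\phi_j)}{u_j}+\frac12n_iL\|U\|_F^2$ and $|v_j|\le n_iB\|U\|_F$.
Substituting these bounds and $F_i(\Phi,q)=F_i(\Phi,p)-\delta_i$ yields
\[
F_i(\Phi+U,q)\le F_i(\Phi,p)-\tfrac12\delta_i+\sum_jw_{ij}\ip{\nabla\Lcal_i(\phi_j)}{u_j}+n_iC\|U\|_F^2 .
\]
Sum over $i$ and divide by $n$.
Both claims follow from \eqref{eq:grad} and $\Delta_\Pi f(\Phi,\Pi)=\frac1n\sum_i\delta_i$.
\end{proof}

\section{Several local steps per round}
\label{app:local}

\citet{sui2022} mention that clients may take several gradient steps in a round.
The rates of Theorem~\ref{thm:main} hold for any fixed number $J$ of steps, by the usual drift estimate for local SGD \citep{stich2019}.

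In round $t$, let client $i$ start from $\theta_{ij}^0=\phi_j^t$ and run $\theta_{ij}^{k+1}=\theta_{ij}^k-\eta\,w_{ij}^t\,g_i(\theta_{ij}^k,\xi_{ij}^{t,k})$ with a fresh batch at each step.
The new model is $\phi_j^{t+1}=\sum_i\frac{n_i}{n}\theta_{ij}^J$.
Then $\Phi^{t+1}=\Phi^t-J\eta\,G^t$, where now
\[
G_j^t=\sum_{k=0}^{J-1}\sum_{i=1}^K\frac{n_iw_{ij}^t}{nJ}\,g_i(\theta_{ij}^k,\xi_{ij}^{t,k}).
\]
Lemma~\ref{lem:descent} holds for every $U$, so \eqref{eq:sum} holds with $J\eta$ in place of $\eta$.
The coefficients again sum to one over $(i,j,k)$, so $\EE_t\|G^t\|_F^2\le V^2:=B^2+\sigma^2$ and $\|G^t\|_F\le\bar B$ as before.

The only change is a small bias.
Since $\EE_t\|\theta_{ij}^k-\phi_j^t\|\le J\eta V$, Assumptions~\ref{asm:smooth} and~\ref{asm:sgd} give $\|\EE_tG^t-\nabla_t\|_F\le LJ\eta V$.
Also $\|\nabla_t\|_F\le B$ by \eqref{eq:grad}.
Therefore
\[
M\le J\eta\sum_{t=0}^T\ip{\nabla_t}{\EE_tG^t-G^t}+2J^2a_0^2BLV,
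\]
and the sum consists of martingale differences.
Steps (2) and (3) now apply with $a_0$ replaced by $Ja_0$ and the constant $2J^2a_0^2BLV$ added to $f_0-f^*$.

\end{document}
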